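# Sharp Limits of Gaussian Bolstering: Tails, Dimension and the Effective Rank of the Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate Gaussian bolstered error estimation can be when every sample point has its own covariance matrix, chosen in any way from the data. The answer depends on the dimension $d$, the tail index $\alpha$ of the data and the least effective rank $r$ allowed for the matrices. For $r<2$, consistency forces the matrices to vanish if the data have a moment of order $2-r$, and an example shows that this order is sharp. For smooth densities with polynomial tails, the best possible deviation, uniformly over prediction rules and bounded losses, is $n^{-\kappa+o(1)}$ with
$$\kappa=\min\Big\{\frac12,\frac2d\Big\}\,\frac{\alpha}{\alpha-(2-r)_+},$$
whenever this number lies in $(0,1)$. Full covariance matrices therefore improve on the exponent of spherical ones exactly when their effective rank may fall below two. For matrices learned from the data, the minimax exponent at smoothness $\beta$ is $\min\{\kappa,\beta/(2\beta+d)\}$.

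## 1 Introduction

A supervised learning method turns a sample $S_n$ of pairs $Z_i=(X_i,Y_i)$, drawn independently from an unknown law $\nu$, into a predictor $\psi_n$. When no data can be spared for testing, the error of $\psi_n$ has to be estimated from $S_n$ itself. Resubstitution averages the loss over the sample, and is optimistic when the rule overfits.

Bolstering (Braga-Neto and Dougherty, 2004) replaces each sample point by a distribution centered at it. This is usually a Gaussian, whose covariance matrix is called the *kernel*. Ghane and Braga-Neto (2022) proved consistency in classification for shrinking kernels and finite VC dimension. Marcondes and Braga-Neto (2024) carried the method over to regression. They gave two procedures for learning the kernels: one fits a single scale, and the other fits a full matrix at every point.

That paper raises two questions. It states that Gaussian bolstering remains consistent when the kernel does not shrink. The statement is incorrect as given (Remark 6), so one may ask when it can be true. The paper also leaves open the rate of convergence, and with it how much can be gained from $n$ freely chosen matrices.

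The second question is tied to density estimation. On the line, a symmetric nonnegative kernel with a common bandwidth cannot beat the $L^1$ rate $n^{-2/5}$ (Devroye and Penrod, 1984). Bandwidths that vary with the sample point can reduce the bias (Abramson, 1982; Jones et al., 1994). This gives the rate $(\log n/n)^{4/(8+d)}$ on bounded sets where the density is bounded below (Giné and Sang, 2010), but the tails can destroy the gain (Terrell and Scott, 1992). For bandwidths that depend on the whole sample, Devroye (1985) gave conditions for $L^1$ consistency. We know of no earlier determination of the best $L^1$ rate in that generality, or of its dependence on the shape of the kernels.

This paper answers both questions. The results are the following.

- Kernels of effective rank at least $r<2$ must vanish if $E|Z|^{2-r}<\infty$. No lower moment suffices.
- No choice of kernels, even with knowledge of $\nu$, beats the exponent $\kappa$.
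- The exponent $\kappa$ is attained. The construction tunes the kernels jointly, so that they cancel the sampling noise as well as the bias.
- Learned kernels attain the optimal exponent at every smoothness if and only if $\alpha(d-4)\le d(2-r)_+$.

Several ideas come from other fields. Effective rank two is the known boundary between recurrence and transience for zero-drift random walks, and our test function is the Lyapunov function used there (Peres et al., 2013; Georgiou et al., 2016). Removing noise by means of its potential, with a change of behavior in dimension four, parallels the divisible sandpile (Levine et al., 2016). The local correction uses norming sets (Jetter et al., 1999) and the iteration of Graves (1950).

The remaining sections are arranged in this way.

- Section 2 fixes the setting, and Section 3 treats kernels that do not vanish.
- Section 4 gives the best possible rate, and Section 5 the rate for learned kernels.
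- Section 6 discusses the scope of the results.

Appendix A contains two lemmas, and Appendix B the proofs of the theorems.

## 2 Background

Let $Z_1,\dots,Z_n$ be independent with law $\nu$ on $\mathbb R^d$, $d\ge2$, and let $P_n$ be their empirical measure. We write $\mu(\ell)=\int\ell\,d\mu$. Kernels $K_1,\dots,K_n$ define the bolstered measure
$$\nu_n=\frac1n\sum_{i=1}^n N(Z_i,K_i).$$
If $\ell(z)$ is the loss of $\psi_n$ at $z=(x,y)$, then the prediction error is $\varepsilon_n=\nu(\ell)$ and its $XY$-Gaussian bolstering estimator is $\hat\varepsilon_n=\nu_n(\ell)$.

**Definition 1.** For $1\le r\le d$, let $\mathcal K_r$ be the set of positive definite matrices whose *effective rank* $\operatorname{tr}K/\|K\|$ is at least $r$, where $\|K\|$ is the largest eigenvalue.

Thus $\mathcal K_1$ contains all kernels, and $\mathcal K_d$ only the spherical ones.

**Definition 2.** The *uniform deviation* and its best possible value are
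$$D_n=\sup_{0\le\ell\le1}|\nu_n(\ell)-\nu(\ell)|,\qquad D_n^*(r)=\inf_{K_1,\dots,K_n\in\mathcal K_r}D_n .$$

The number $D_n$ is a total variation distance. It bounds $|\hat\varepsilon_n-\varepsilon_n|$ for every prediction rule and every loss with values in $[0,1]$, with no VC assumption. The infimum is taken after the sample and $\nu$ are given, so it covers every method of choosing the kernels.

**Remark 3.** Our negative results also apply to bolstering in the $X$ direction under the quadratic loss, with $Y\in[0,1]$ and $Z$ replaced by $X$. For $0\le\ell\le1$, put $\psi_\pm=(1\pm\sqrt\ell)/2$. Then
$$(\psi_+-y)^2+(\psi_--y)^2-2(\tfrac12-y)^2=\ell/2 .$$
So the largest deviation over regression functions with values in $[0,1]$ is at least $D_n/8$.

### 2.1 Notation and assumptions

We write $\langle z\rangle=(1+|z|^2)^{1/2}$, and $S:S'=\operatorname{tr}(SS')$ for symmetric matrices. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. Throughout,
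$$a=\min\{1/2,\,2/d\},\qquad\gamma=(2-r)_+ .$$

For $\alpha>0$ and an integer $\beta\ge2$, let $\mathcal F=\mathcal F(\alpha,\beta,L)$ be the class of densities $f\in C^\beta(\mathbb R^d)$ such that
$$f(z)\ge L^{-1}\langle z\rangle^{-d-\alpha},\qquad |D^jf(z)|\le L\langle z\rangle^{-d-\alpha-j}\quad(0\le j\le\beta).$$
Multivariate Student densities with $\alpha$ degrees of freedom, and their finite mixtures, belong to $\mathcal F$ for every $\beta$ and suitable $L$. We take $L$ large enough that $\mathcal F(\alpha,\beta,L/2)$ is nonempty.

## 3 Consistency with kernels that do not vanish

The first result assumes consistency only for fixed continuous losses.

**Theorem 4.** *Suppose that $E|Z|^q<\infty$ for some $q\in(0,1]$ with $q\ge2-r$. Let the kernels $K_i\in\mathcal K_r$ depend arbitrarily on $n$ and the sample. If $\nu_n(\ell)\to\nu(\ell)$ in probability for every bounded continuous $\ell$, then*
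$$\frac1n\sum_{i=1}^n\min\{\|K_i\|,1\}\to0\quad\text{in probability.}$$

The order $2-r$ cannot be lowered. For $0<q\le1$, define the radially elongated matrices
$$B_q(z)=(1+\theta\langle z\rangle^2)I+zz^T,\qquad\theta=\frac{1-q}{d+q-2}.\tag{1}$$

**Theorem 5.** *Let $1\le r<2$ and $0<\alpha<2-r$. For every small enough $t>0$, there is an absolutely continuous law $\nu$ with $E|Z|^\alpha<\infty$ and the following property. With the kernels $K_i=tB_{2-r}(Z_i)$, which lie in $\mathcal K_r$ and satisfy $K_i\succeq tI$, we have $E\nu_n=\nu$ for all $n$, and $D_n\to0$ with probability one.*

For $r=1$ these kernels are $t(I+Z_iZ_i^T)$. On standardized data, the pseudo-likelihood kernels of Marcondes and Braga-Neto (2024, Section 5.2) take this same shape as their regularization parameter tends to infinity.

**Remark 6.** Marcondes and Braga-Neto (2024, Section 4.3) assert consistency for a constant kernel $K$, in particular in linear regression. But for $\psi(x)=w^Tx$ and the quadratic loss, bolstering adds exactly $w^TKw$ to resubstitution, for every $n$. Their argument uses symmetry of the Gaussian density with respect to Lebesgue measure, where symmetry with respect to $\nu$ is needed.

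## 4 Convergence rate of Gaussian bolstering

Define
$$\kappa=\begin{cases}a\alpha/(\alpha-\gamma),&(1-a)\alpha>\gamma,\\ 1,&\text{otherwise.}\end{cases}$$
The first case is equivalent to $\kappa<1$. The lower bound needs no smoothness and holds for each individual distribution.

**Theorem 7.** *Let $\nu$ have a density and satisfy $\nu(|Z|>t)=O(t^{-\alpha})$, and suppose that $\kappa<1$. For every $\zeta>0$,*
$$\liminf_{n\to\infty}P\big(D_n^*(r)\ge n^{-\kappa-\zeta}\big)>0 .$$
*If $d\ge5$, the probability tends to one.*

If $\nu$ has all moments, then $\alpha$ is arbitrary, and no kernels beat the exponent $\min\{1/2,2/d\}$. The next theorem shows that the dependence on $\alpha$ and $r$ is real.

**Theorem 8.** *For every $\zeta>0$,*
$$\sup_{f\in\mathcal F}E\,D_n^*(r)\lesssim n^{\zeta}\big(n^{-\kappa}+n^{-a\beta/2}\big).$$
*In particular, if $\kappa<1$ and $\beta\ge\max\{4,d\}$, then $E\,D_n^*(r)=n^{-\kappa+o(1)}$ for every $f\in\mathcal F$.*

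The exponent has an informal explanation. The kernels need variance $n^{-2/d}$ to fill the gaps in the sample, and variance $n^{-1/2}$ to offset its large-scale fluctuations. Adding variance $n^{-a}$ creates a bias. Elongated kernels can move this bias out to radius $R$, where it costs $n^{-a}R^{-\gamma}$. This works until the cost equals the mass $R^{-\alpha}$ available there, which happens when $R^{-\alpha}=n^{-\kappa}$.

## 5 Estimation of the kernels

The kernels of Theorem 8 depend on $f$. To learn them, we fit $\nu_n$ to a pilot density estimate in $L^1$.

**Theorem 9.** *Taking the infimum over all measurable ways of choosing $K_1,\dots,K_n\in\mathcal K_r$ from the sample,*
$$\inf\ \sup_{f\in\mathcal F}E\,D_n=n^{-\min\{\kappa,\ \beta/(2\beta+d)\}+o(1)} .$$
*If $\nu_n$ may be any probability measure computed from the sample, the exponent is $\beta/(2\beta+d)$.*

Gaussian bolstering therefore matches the exponent of the best generalized resubstitution estimator at every smoothness exactly when $\kappa\ge1/2$. This is the condition $\alpha(d-4)\le d\gamma$, which for spherical kernels reads $d\le4$. For example, take $d=10$, $\alpha=3$ and large $\beta$. The exponent is $1/5$ for every $r\ge2$, and $3/10$ for unrestricted kernels.

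## 6 Discussion

The number $2-r$ governs both questions. It is the moment order that forces the kernels to vanish, and it determines how much the rate improves for heavier tails. For light-tailed data, no kernel shape removes the barrier $n^{-\min\{1/2,2/d\}}$.

The results have three limitations. The bounds match up to factors $n^{o(1)}$, and the upper bounds are proved for polynomial tails and bounded losses. The lower bounds concern one set of kernels used for all hypotheses, so a particular rule may have its error estimated faster. Finally, the fit in Section 5 is a nonconvex problem, and we make no claim about its computational cost.

## References

I. S. Abramson. On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.*, 10, 1982.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 1965.

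M. Borkovec and C. Klüppelberg. The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. *Ann. Appl. Probab.*, 11, 2001.

U. Braga-Neto and E. Dougherty. Bolstered error estimation. *Pattern Recognition*, 37, 2004.

L. Devroye. A note on the $L_1$ consistency of variable kernel estimates. *Ann. Statist.*, 13, 1985.

L. Devroye and C. S. Penrod. Distribution-free lower bounds in density estimation. *Ann. Statist.*, 12, 1984.

N. Georgiou, M. Menshikov, A. Mijatović and A. Wade. Anomalous recurrence properties of many-dimensional zero-drift random walks. *Adv. Appl. Probab.*, 48A, 2016.

P. Ghane and U. Braga-Neto. Generalized resubstitution for classification error estimation. *J. Mach. Learn. Res.*, 23, 2022.

E. Giné and H. Sang. On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. arXiv:1006.0971, 2010.

L. M. Graves. Some mapping theorems. *Duke Math. J.*, 17, 1950.

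K. Jetter, J. Stöckler and J. D. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 68, 1999.

M. C. Jones, I. J. McKay and T.-C. Hu. Variable location and scale kernel density estimation. *Ann. Inst. Statist. Math.*, 46, 1994.

L. Levine, M. Murugan, Y. Peres and B. E. Ugurcan. The divisible sandpile at critical density. *Ann. Henri Poincaré*, 17, 2016.

D. Marcondes and U. Braga-Neto. Generalized resubstitution for regression error estimation. arXiv:2410.17948, 2024.

Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. *Bull. Braz. Math. Soc.*, 44, 2013.

G. R. Terrell and D. W. Scott. Variable kernel density estimation. *Ann. Statist.*, 20, 1992.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Auxiliary results

We use the inequality of von Bahr and Esseen (1965) in the form
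$$E|(P_n-\nu)(g)|\le4n^{1/p-1}\|g\|_{L^p(\nu)},\qquad1\le p\le2.\tag{2}$$

**Lemma 10.** *For $0<q\le1$, we have $B_q(z)\in\mathcal K_{2-q}$, and the matrix field $\langle z\rangle^{-d-q}B_q(z)$ has zero divergence.*

**Proof.** The radial eigenvalue is $(1+\theta)\langle z\rangle^2$, and the other eigenvalues equal $1+\theta\langle z\rangle^2$. The effective rank is therefore at least $1+(d-1)\theta/(1+\theta)=2-q$.

Also $\operatorname{div}B_q=(2\theta+d+1)z$ and $B_qz=(1+\theta)\langle z\rangle^2z$. The divergence in question is
$$\langle z\rangle^{-d-q}\big[2\theta+d+1-(d+q)(1+\theta)\big]z=0.\qquad\blacksquare$$

**Lemma 11.** *Let $q\in(0,1]$, $q\ge2-r$ and $\eta>0$. Put $g(z)=\langle z\rangle^q$ and $g_R=\min\{g,R^{q+\eta}\}$. There is $c>0$ such that, for all large $R$, all $\langle z\rangle\le R$, all $K\in\mathcal K_r$ and $\xi\sim N(0,K)$,*
$$Eg_R(z+\xi)\ge g(z)+c\langle z\rangle^{-4}\min\{\|K\|,1\}.$$

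**Proof.** Let $s^2=\|K\|$ and $C_1=2\cdot4^{1/q}$.

Suppose first that $s\ge C_1R$. Projecting on a top eigenvector gives $P(|z+\xi|\ge s/2)\ge1/2$. Hence $Eg_R(z+\xi)\ge2R^q\ge g(z)+1$ for large $R$.

Now let $s<C_1R$. Since $(2-q)\|K\|\le\operatorname{tr}K$, every $x$ satisfies
$$K:D^2g(x)=q\langle x\rangle^{q-2}\Big(\operatorname{tr}K-(2-q)\frac{x^TKx}{\langle x\rangle^2}\Big)\ge q\langle x\rangle^{-4}s^2 .$$
For $t\le s^{-2}$ we have $E\langle z+\sqrt t\,\xi\rangle\le\langle z\rangle+\sqrt d$. Keeping only these $t$ and applying Jensen's inequality gives
$$Eg(z+\xi)-g(z)=\frac12\int_0^1E\,K:D^2g(z+\sqrt t\,\xi)\,dt\ge2c\langle z\rangle^{-4}\min\{s^2,1\}.$$

If $g\ne g_R$ at $z+\xi$, then $|\xi|\ge R^{1+\eta}/2$ and $g(z+\xi)\le2|\xi|$. So for any fixed $k\ge2$,
$$E(g-g_R)(z+\xi)\lesssim s^kR^{-(1+\eta)(k-1)}\lesssim\min\{s^2,1\}R^{1+\eta-\eta k}.$$
Choose $k$ with $1+\eta-\eta k\le-5$. For large $R$, the truncation then costs at most half of the gain. $\blacksquare$

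Assume $\nu(g)<\infty$, and write
$$b_R=\frac1n\sum_{i:\langle Z_i\rangle\le R}\langle Z_i\rangle^{-4}\min\{\|K_i\|,1\}.$$
Sum Lemma 11 over the points with $\langle Z_i\rangle\le R$, and use $0\le g_R\le g$. For all kernels in $\mathcal K_r$ this yields
$$(\nu_n-\nu)(g_R)\ge c\,b_R+(P_n-\nu)(g1_{\langle z\rangle\le R})-\nu(g1_{\langle z\rangle>R}).\tag{3}$$

## Appendix B. Proof of results

### Proof of Theorem 4

Fix $R_1$. For every large fixed $R\ge R_1$, inequality (3) gives
$$c\,b_{R_1}\le c\,b_R\le\nu(g1_{\langle z\rangle>R})+o_P(1).$$
Letting $R\to\infty$ shows that $b_{R_1}\to0$ in probability. The average in the theorem is at most $R_1^4b_{R_1}+P_n(\langle z\rangle>R_1)$, and $R_1$ is arbitrary. $\blacksquare$

### Proof of Theorem 5

Consider the Markov chain that moves from $z$ to $Z'\sim N(z,tB_\gamma(z))$. It is a multivariate version of the autoregression with ARCH errors studied by Borkovec and Klüppelberg (2001).

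Let $e$ be a unit vector and $\Sigma=\theta I+ee^T$, with $\theta$ from (1) at $q=\gamma$. Then $\operatorname{tr}\Sigma=(2-\gamma)(1+\theta)$. With $\xi\sim N(0,\Sigma)$, rotation invariance and a second-order expansion give
$$\lim_{|z|\to\infty}\frac{E|Z'|^\alpha}{|z|^\alpha}=E|e+\sqrt t\,\xi|^\alpha=1-\frac t2\alpha(1+\theta)(\gamma-\alpha)+o(t).$$
For small $t$ it follows that $E|Z'|^\alpha\le\lambda|z|^\alpha+C$ with $\lambda<1$. The chain started at zero thus has bounded moments of order $\alpha$.

The transition kernel is weakly continuous. So any weak limit of the time-averaged laws is an invariant law $\nu$, and it has a finite moment of order $\alpha$. Invariance says that $E\nu_n=\nu$, and implies that $\nu$ has a density $f$.

The density of $\nu_n$ is an average of i.i.d. random elements of $L^1(\mathbb R^d)$ with norm one and mean $f$. The strong law in separable Banach spaces gives $D_n\to0$ with probability one. The kernels lie in $\mathcal K_r$ by Lemma 10. $\blacksquare$

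### Proof of Theorem 7

Take $q=\gamma$ if $\gamma>0$, and a small $q>0$ otherwise, so that $q<(1-a)\alpha$. Define $R$ by $R^{q-\alpha}=c_1n^{-a}$, where $c_1$ is a small constant. Since $\nu(g1_{\langle z\rangle>R})\le CR^{q-\alpha}$, inequality (3) gives, for all kernels in $\mathcal K_r$,
$$R^{q+\eta}D_n\ge c\,b_R+W_n-Cc_1n^{-a},\qquad W_n=(P_n-\nu)(g1_{\langle z\rangle\le R}).\tag{4}$$

*Case $d\le4$.* Here $a=1/2$ and $2q<\alpha$, so $g(Z)$ has finite positive variance. Moreover $W_n=(P_n-\nu)(g)+o_P(n^{-1/2})$. By the central limit theorem, $W_n\ge n^{-1/2}$ with probability bounded away from zero.

*Case $d\ge5$.* Apply (2) with $1/(1-a)<p<\min\{2,\alpha/q\}$ to get $W_n=o_P(n^{-a})$. Fix $R_1$ such that $P_n(\langle z\rangle>R_1)\le1/4$ with probability tending to one.

By absolute continuity, there is $c_2>0$ such that any union of $n$ balls of radius $\rho=c_2n^{-1/d}$ has $\nu$-measure at most $1/4$. Center these balls at the sample points. If $D_n\le1/4$, then $\nu_n$ puts mass at least $1/2$ outside them. With $\xi_i\sim N(0,K_i)$, this gives
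$$\frac14\le\frac1n\sum_{i:\langle Z_i\rangle\le R_1}P(|\xi_i|>\rho)\le\frac{dR_1^4}{\rho^2}\,b_R .$$
So every choice of kernels has either $D_n>1/4$ or $b_R\gtrsim n^{-a}$.

In both cases, the event used does not depend on the kernels. For small $c_1$, inequality (4) shows that on this event
$$D_n^*(r)\gtrsim n^{-a}R^{-q-\eta}\asymp n^{-a(\alpha+\eta)/(\alpha-q)} .$$
It remains to take $\eta$ small, and also $q$ small if $\gamma=0$. $\blacksquare$

### Proof of Theorem 8

We start from kernels that depend only on location. Steps 1 and 2 write their bias and noise as sums of small local terms. Step 3 cancels these terms by perturbing the kernels.

**Parameters.** There are two cases.

- If $r\ge2$, let $q=0$ and $A=\langle z\rangle^{2-d}I$, and let $\mathcal S$ be the space of multiples of $I$.
- If $r<2$, fix $0<q<\min\{\gamma,(1-a)\alpha\}$. Let $A=\langle z\rangle^{-d-q}B_q$, and let $\mathcal S$ be the space of symmetric matrices.

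In both cases the eigenvalues of $A$ are $\asymp\langle z\rangle^{2-d-q}$, and $|D^jA|\lesssim\langle z\rangle^{2-d-q-j}$. The function $\sum_{i,j}\partial_i\partial_jA_{ij}$ is integrable in the first case. It vanishes in the second, by Lemma 10.

Fix a small $\eta>0$ and an integer $k\ge\max\{2\beta,1/\eta\}$. Constants may depend on these parameters, but are uniform over $\mathcal F$. We take $n$ large and set
$$M=n^\eta,\qquad\tau=M^4n^{-a},\qquad R^{\alpha-q}=M^{-4\beta-6}/\tau .$$
Then $R\to\infty$ and $\tau R^{-q}\le R^{-\alpha}$. Also $R^\alpha\le n$, because $\alpha-q>a\alpha$. We will prove that
$$E\,D_n^*(r)\lesssim(R^{-\alpha}+\tau^{\beta/2})\log n.\tag{5}$$
Since $R^{-\alpha}=(M^{4\beta+10}n^{-a})^{\alpha/(\alpha-q)}$, the theorem follows by taking $\eta$ small and, if $r<2$, $q$ near its upper limit.

Define
$$\delta(z)=n^{-a/2}\langle z\rangle^{1+(\alpha-q)/2},\qquad\sigma=M^2\delta,\qquad\omega=\sigma/\langle z\rangle,\qquad T=\tau A/f .$$
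The field $T$ takes values in $\mathcal S$ and has eigenvalues $\asymp\sigma^2$. It satisfies $|D^jT|\lesssim\sigma^2\langle z\rangle^{-j}$ for $j\le\beta$. For $|z|\lesssim R$,
$$\omega\lesssim M^{-2\beta-3},\qquad nf\delta^d\gtrsim(n\langle z\rangle^{-\alpha})^{1-ad/2}\gtrsim1.\tag{6}$$

Cover $\{|z|\le2R\}$ by disjoint cubes $Q$ whose sides satisfy $h_Q\asymp M\delta$ throughout $Q$. To do so, cut $[-1,1]^d$ and each dyadic cubical shell around it into equal dyadic cubes. By (6), $n\nu(Q)\gtrsim M^d$, so there are $O(n)$ cubes.

Let $\chi$ be a smooth cutoff that equals one on $\{|z|\le R\}$ and vanishes outside $\{|z|\le2R\}$, with $|D^j\chi|\lesssim R^{-j}$.

**Test functions.** It suffices to consider smooth compactly supported $\ell$ with $0\le\ell\le1$. All bounds below are uniform in $\ell$.

Let $v(z,S)$ be the integral of $\ell$ under $N(z,2S)$. Its derivative in $S$ in the direction $E$ is $E:D^2v$, where $D$ acts on $z$. Also $|D^jv(z,S)|\lesssim\lambda_{\min}(S)^{-j/2}$. Let $H$ be the orthogonal projection of $D^2v$ onto $\mathcal S$. Write
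$$[u]_s(z)=u(z,sT(z)),\qquad V=[v]_1 .$$
The kernels $2T(Z_i)$ give the estimate $P_n(V)$. For any $z$-derivative $u$ of $v$, the chain rule reads
$$\partial_i[u]_s=[\partial_iu]_s+s\,\partial_iT:[D^2u]_s.\tag{7}$$
The derivatives of $T$ lie in $\mathcal S$. Applying (7) twice therefore shows that, for $S\in\mathcal S$,
$$S:D^2V=S:[H]_1+\sum_{|m|\le2}c_m:[\partial^mH]_1,\qquad|c_m|\lesssim|S|\sigma^{|m|}\omega.\tag{8}$$

Call a functional of $\ell$ *correctable* if it is a sum of boundedly many terms $\int c:[\partial^mH]_1\,dz$ with $|m|\le2\beta$. Here each coefficient $c$ must be independent of $\ell$, be supported in $\{|z|\le2R\}$, and satisfy
$$\int_Q|c|\lesssim M^{-1}h_Q^{|m|+2}\,\nu(Q)\quad\text{for every }Q.\tag{9}$$
By (6) and $\sigma\asymp Mh_Q$, the pointwise bound $|c|\lesssim f\sigma^{|m|+2}\omega$ implies (9).

**Step 1: the bias.** We show that $\nu(V-\ell)$ is correctable up to an error of the order in (5).

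Inserting $\chi$ costs $O(R^{-\alpha})$. Taylor's formula for $s\mapsto v(z,sT(z))$ about $s=1$ gives
$$\ell-V=\sum_{j=1}^{\beta-1}\frac{(-1)^j}{j!}[(T:D^2)^jv]_1+\frac{(-1)^\beta}{(\beta-1)!}\int_0^1s^{\beta-1}[(T:D^2)^\beta v]_s\,ds,$$
where $T$ is held fixed inside $(T:D^2)^j$. We integrate this against $\chi f$. By (7), every compactly supported $C^1$ function $c$ satisfies
$$\int c\,[\partial_iu]_s=-\int\partial_ic\,[u]_s-s\int c\,\partial_iT:[D^2u]_s.\tag{10}$$

Say that a term has *type* $(j,l)$ if it involves a derivative of $v$ of order $j$, with a coefficient satisfying $|D^ic|\lesssim f\sigma^j\omega^l\langle z\rangle^{-i}$ for $i\le\beta-l$. For $l<\beta$, identity (10) turns it into terms of type $(j-1,l+1)$ and $s$ times terms of type $(j+1,l+1)$.

*The remainder* has type $(2\beta,0)$. Apply (10) $\beta$ times. A resulting term in which the order was lowered $i$ times has type $(3\beta-2i,\beta)$ and carries the factor $s^{\beta-i}$. With the weight $s^{\beta-1}$, it is at most a constant times
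$$s^{\beta-1}s^{\beta-i}s^{-(3\beta-2i)/2}\int_{|z|\le2R}f\omega^\beta\lesssim s^{\beta/2-1}(\tau^{\beta/2}+R^{-\alpha})\log n .$$
For the last bound, note that the contribution of a dyadic shell is comparable to a power of its radius. It is therefore largest, up to constants, at radius $1$ or $R$. The result is integrable in $s$.

*The terms with $j\ge2$* involve derivatives of $H$ of order $2j-2\ge2$. One application of (10) gives terms $\int c:[\partial^mH]_1$ with $|m|\le2\beta$ and $|c|\lesssim f\sigma^{|m|+2}\omega$. These are correctable.

*The term with $j=1$* is, up to sign, $\tau\int\chi A:[H]_1$. By (8), it differs by a correctable functional from
$$\tau\int\chi A:D^2V=\tau\int V\sum_{i,j}\partial_i\partial_j(\chi A_{ij})=O(\tau R^{-q})=O(R^{-\alpha}).$$

**Step 2: the noise.** We show that, with probability $1-O(1/n)$, $(P_n-\nu)(V)$ is correctable up to an error whose supremum over $\ell$ has expectation $O(R^{-\alpha})$.

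Let $\Gamma(|z|)$ be the fundamental solution of the Laplacian, so that $\Gamma'(\rho)$ is proportional to $\rho^{1-d}$. Define
$$G(y,z)=1_{|y|\le R/2}\big(\Gamma(|z-y|)-\Gamma(\langle z\rangle)\big),\qquad U(z)=(P_n-\nu)(G(\cdot,z)).$$
The function $\Gamma(\langle z\rangle)$ has an integrable Laplacian, and $|V|\le1$. Hence
$$(P_n-\nu)(V)=\int U\Delta(\chi V)+O\big((P_n+\nu)(|z|>R/2)\big).$$
The error term has expectation $O(R^{-\alpha})$. Integration by parts gives
$$\int U\Delta(\chi V)=\int\chi U\Delta V-\int V(2\nabla\chi\cdot\nabla U+U\Delta\chi).\tag{11}$$

On $R\le|z|\le2R$ we have $|G|+R|\nabla_zG|\lesssim R^{2-d}(\langle y\rangle/R)^q$. Apply (2) with $p=1/(1-a)$, noting that $pq<\alpha$. The supremum over $\ell$ of the last integral in (11) then has expectation $O(n^{-a}R^{-q})=O(R^{-\alpha})$.

By (6) and (8) with $S=\chi UI$, the term $\int\chi U\Delta V$ is correctable provided that
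$$\int_Q|U|\lesssim M^{-1}h_Q^2\,\nu(Q)\quad\text{for every }Q.\tag{12}$$
To prove (12), we use that for $|z|\lesssim R$,
$$|G(y,z)|\lesssim\begin{cases}|z-y|^{2-d}\log(\langle z\rangle/|z-y|),&|z-y|<\langle z\rangle/2,\\ \langle z\rangle^{2-d}\min\{\langle y\rangle/\langle z\rangle,\ \log n\},&\text{otherwise.}\end{cases}$$
Write $U=U'+U''$, where $U'$ is the contribution of $|y-z|<\delta(z)$.

By Chernoff's bound, with probability $1-O(1/n)$ every cube satisfies $P_n(3Q)\lesssim\nu(Q)$, where $3Q$ is the concentric cube of triple side. On this event, $\int_Q|U'|\lesssim\nu(Q)(h_Q/M)^2\log n$, which is within (12).

For fixed $z$, the variable $U''(z)$ is a centered i.i.d. average. By (6), its summands are bounded by
$$C\delta^{2-d}\log n\lesssim nf\delta^2\log n .$$
Put $\pi=\langle z\rangle^{-pq}$, so that $\pi\ge\langle z\rangle^{-\alpha}\gtrsim1/n$. Since $pq\le2$ and $pq<\alpha$, we have $E\min\{\langle Z\rangle/\langle z\rangle,1\}^2\lesssim\pi$. The second moment of a summand is therefore at most
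$$C\big(f\delta^{4-d}+\pi\langle z\rangle^{4-2d}\big)\log^3n\lesssim n(f\delta^2)^2\log^3n .$$
The last step uses (6) and $n(f\delta^2)^2\asymp(n\pi)^{1-2a}\pi\langle z\rangle^{4-2d}$.

Bernstein's inequality now gives
$$P(|U''(z)|>tf\delta^2)\le2\exp\Big(-\frac{ct^2}{\log^3n+t\log n}\Big).$$
Consequently $E(|U''(z)|-Mf\delta^2)_+\lesssim n^{-3}f\delta^2$. Integrate over $Q$, apply Markov's inequality and take a union bound. With probability $1-O(1/n)$, every cube satisfies
$$\int_Q|U''|\lesssim M\int_Qf\delta^2\asymp M^{-1}h_Q^2\,\nu(Q).$$
This proves (12).

**Step 3: the correction.** Let $F$ be the sum of the correctable functionals from Steps 1 and 2, so that $P_n(V)-\nu(\ell)$ equals $F(\ell)$ up to the errors already bounded.

Fix a cube $Q$ with side $h$ and center $z_Q$, and put $T_Q=T(z_Q)$. On $Q$,
$$|T-T_Q|\lesssim\sigma\omega h\lesssim h^2/M .$$
Let $\Pi$ be the space of $\mathcal S$-valued polynomials of degree at most $k$, with the supremum over $Q$ of the Frobenius norm. By scaling, each first derivative has operator norm $O(1/h)$ on $\Pi$.

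Let $w_\ell\in\Pi$ be the Taylor polynomial of $H(\cdot,T_Q)$ at $z_Q$. For $z\in Q$, $|E|\le h^2$ and $|m|\le2\beta$,
$$\big|\partial^mH(z,T_Q+E)-(e^{E:D^2}\partial^mw_\ell)(z)\big|\lesssim h^{-|m|-2}M^{-k}.\tag{13}$$
To see this, expand $s\mapsto\partial^mH(z_Q+s(z-z_Q),T_Q+s^2E)$ at zero to degree $k-|m|$. At $s=1$ the expansion equals the finite sum $(e^{E:D^2}\partial^mw_\ell)(z)$. The derivative of order $j$ in $s$ is $O(\sigma^{-|m|-2}M^{-j})$ on $[0,1]$, which gives (13).

Define a linear functional $F_Q$ on $\Pi$ as follows. Restrict the integrals in $F$ to $Q$, and replace $[\partial^mH]_1(z)$ by $(e^{E:D^2}\partial^mw)(z)$ with $E=T(z)-T_Q$. This functional does not depend on $\ell$. By (9) and (13),
$$\|F_Q\|\lesssim M^{-1}h^2\nu(Q),\qquad F(\ell)=\sum_QF_Q(w_\ell)+O(M^{-k}).\tag{14}$$

Split $Q$ into a constant number $J$ of equal subcubes, so that each $w\in\Pi$ oscillates by at most $\|w\|/2$ on each of them. By Chernoff's bound, with probability $1-O(1/n)$ the following choice is possible in all cubes at once. From the $j$th subcube we select an index set $I_j$ of exactly $N$ sample points, where $N\asymp n\nu(Q)$.

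For $\mathbf E=(E_1,\dots,E_J)\in\mathcal S^J$, with norm $\sum_j|E_j|$, define two functionals on $\Pi$:
$$\Phi(\mathbf E)(w)=\frac1N\sum_j\sum_{i\in I_j}\int_0^1E_j:\big(e^{(T(Z_i)-T_Q+sE_j):D^2}w\big)(Z_i)\,ds,$$
$$\Phi_0(\mathbf E)(w)=\sum_jE_j:\bar w_j,\qquad\bar w_j=\frac1N\sum_{i\in I_j}w(Z_i).$$
We have $\max_j|\bar w_j|\ge\|w\|/2$. By the Hahn–Banach theorem, every $\Lambda\in\Pi^*$ equals $\Phi_0(\mathbf E)$ for some $\mathbf E$ with $\|\mathbf E\|\le2\|\Lambda\|$.

On the ball $\|\mathbf E\|\le h^2M^{-1/2}$, the exponents in $\Phi$ have operator norm $O(M^{-1/2})$. So $\Phi-\Phi_0$ has Lipschitz constant $O(M^{-1/2})\le1/4$ there.

Let $\Lambda=-(n/N)F_Q$, so that $\|\Lambda\|\lesssim h^2/M$. Starting from $\mathbf E=0$, repeatedly add a $\Phi_0$-preimage of the residual $\Lambda-\Phi(\mathbf E)$, of at most twice its norm. Each step at least halves the residual. The iterates have norm at most $4\|\Lambda\|$, so they stay in the ball. They converge to a solution of $\Phi(\mathbf E)=\Lambda$, which does not depend on $\ell$.

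Do this in every cube. Set $K_i=2(T(Z_i)+E_j)$ for $i\in I_j$, and $K_i=2T(Z_i)$ at all other points. Since $|E_j|=o(\sigma^2)$, these matrices are positive definite. They are spherical if $r\ge2$. If $r<2$, their effective rank is at least $2-q-o(1)>r$. So they lie in $\mathcal K_r$.

By (13), the perturbation in $Q$ changes the estimate by
$$\frac1n\sum_j\sum_{i\in I_j}\int_0^1E_j:H(Z_i,T(Z_i)+sE_j)\,ds=\frac Nn\Phi(\mathbf E)(w_\ell)+O(\nu(Q)M^{-k}).$$
The main term is $-F_Q(w_\ell)$. Summing over cubes and using (14),
$$\nu_n(\ell)-P_n(V)=-F(\ell)+O(1/n).$$
This cancels $F$, and only the errors from Steps 1 and 2 remain. On the exceptional event, of probability $O(1/n)$, we use $D_n\le1$. Since $1/n\le R^{-\alpha}$, we obtain (5). The last assertion of the theorem follows from Theorem 7. $\blacksquare$

### Proof of Theorem 9

Write $s=\beta/(2\beta+d)$.

*The pilot estimate.* Take a smooth partition of unity $(\chi_j)_{j\ge0}$, with $\chi_j$ supported where $\langle z\rangle\asymp2^j$ and $|D^i\chi_j|\lesssim2^{-ij}$. Put $\pi_j=2^{-j\alpha}$. If $n\pi_j<1$, estimate $\chi_jf$ by zero.

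Otherwise, convolve $\chi_jP_n$ with a bounded, compactly supported kernel of integral one whose moments of orders $1,\dots,\beta-1$ vanish. Use the bandwidth $2^jt_j$, where $t_j=(n\pi_j)^{-1/(2\beta+d)}$. The $L^1$ bias is $O(\pi_jt_j^\beta)$. By the Cauchy–Schwarz inequality, the expected stochastic error is $O((\pi_j/(nt_j^d))^{1/2})$.

In both cases the risk is $O(\pi_j(n\pi_j)^{-s})$. The sum $\hat f$ of these estimates thus satisfies $E\|\hat f-f\|_1\lesssim n^{-s}$. Normalizing its positive part gives a probability measure with the same rate.

*Upper bound.* Choose the kernels from a countable dense subset of $\mathcal K_r$ so as to minimize, within $1/n$, the $L^1$ distance between the density of $\nu_n$ and $\hat f$. The triangle inequality gives
$$D_n\le D_n^*(r)+\|\hat f-f\|_1+1/n .$$
Now apply Theorem 8, noting that $a\beta/2\ge s$.

*Lower bound.* If $\kappa<1$, Theorem 7 bounds the exponent of Gaussian bolstering by $\kappa$. It remains to bound the exponent of every estimator by $s$, which is a standard argument.

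Take $f_0\in\mathcal F(\alpha,\beta,L/2)$ and a nonzero smooth function $\varphi$ of integral zero supported in the unit cube. Add the terms $\pm ct^\beta\varphi((z-z_j)/t)$ on $\asymp t^{-d}$ disjoint subcubes of $[0,1]^d$. For small $c$, all resulting densities lie in $\mathcal F$.

Changing one sign moves the density by $\asymp t^{\beta+d}$ in $L^1$, and by $O(c^2t^{2\beta+d})$ in squared Hellinger distance. With $t=n^{-1/(2\beta+d)}$ and small $c$, the two sample laws are at total variation distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that any estimator misses, in expectation, a constant fraction of the signs for some sign vector. Its risk is therefore $\gtrsim t^\beta=n^{-s}$. $\blacksquare$
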